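# Conformal Prediction with Learned Partitions at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Partition Learning Conformal Prediction (PLCP), due to Kiyani, Pappas and Hassani, learns a partition of the covariate space into $m$ cells and calibrates one threshold per cell. For well-specified classes with entropy linear in $m$, their bound on the mean squared conditional coverage error is $n^{-1/4}$, up to logarithms. We show that under the same distributional assumptions the minimax rate is $n^{-3/7}$. We attain it by combining partitions of different resolutions, and we prove that no tuning of $m$ brings PLCP below $n^{-2/5}$. The rate follows from a finite-sample bound for arbitrary, possibly misspecified classes. That bound improves the PLCP guarantee even when only one class is available.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be calibration data and let $S(x,y)$ be a conformity score. A threshold function $g$ defines the prediction set $C(x)=\{y:S(x,y)\le g(x)\}$. Coverage $1-\alpha$ at every $x$ cannot be guaranteed in a nontrivial, distribution-free way (Vovk, 2012; Barber et al., 2021). Kiyani et al. (2024) therefore study the mean squared conditional error
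$$\mathrm{MSCE}=\mathbb E[U^2],\qquad U=\Pr(Y\in C(X)\mid X)-(1-\alpha).$$

Their algorithm, PLCP, minimizes the empirical pinball loss over $m$ thresholds and a class $\mathcal H_m$ of soft partitions. Suppose the scores lie in $[0,1]$ and have $L$-Lipschitz conditional distribution functions. Their main result (Theorem 3.11 and Corollary 3.12) states that, with probability $1-\delta$,
$$\mathrm{MSCE}\le 2L\lambda_m+4L\sqrt{\frac{\operatorname{var}q(X)}{m}}+20L\sqrt{\frac{m\ln n+\ln(2N_m/\delta)}{n}}.\tag{1}$$
Here $q$ is the conditional quantile, $N_m$ is a covering number of $\mathcal H_m$, and $\lambda_m$ is the gap in loss between $\mathcal H_m$ and the best $m$-cell partition. If $\lambda_m=0$ and $\ln N_m$ is linear in $m$, the best choice of $m$ gives $n^{-1/4}$ up to logarithms. An informal example indicates why more is possible.

**Example.** Let $q(X)$ be spread evenly over an interval, except on a rare group of mass $\epsilon$ whose quantile lies far away. Rounding the bulk to $m$ thresholds costs about $m^{-2}$ in pinball loss. Taking one threshold away from the bulk therefore costs only about $m^{-3}$. So an optimal partition gives the rare group its own cell once $\epsilon\gg m^{-3}$.

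Sampling noise also treats large and small errors differently. An error of size $r$ on mass $p$ can be detected when $rp\gg\sqrt{m/n}$. If undetected, it contributes only $r^2p\lesssim r\sqrt{m/n}$ to the MSCE. This suggests using coarse partitions against large errors and fine partitions against small ones. For the large errors, balancing $m^{-3}$ with $\sqrt{m/n}$ gives $n^{-3/7}$.

**Algorithmic Contributions.** Section 2 presents Multiresolution Partition Conformal Prediction (MPCP). Partitions of every resolution propose thresholds, and MPCP takes a weighted median. It needs neither a choice of $m$ nor knowledge of $L$, $\delta$ or the gaps $\lambda_m$.

**Theoretical Contributions.** Under the assumptions of (1), MPCP satisfies
$$\mathrm{MSCE}\le 2L\lambda_m+\frac{L^2}{4m^2}+8\sqrt{\frac{m\ln(12L)+\ln(N_m/\delta)}{n}}$$
for every available $m$. It also satisfies a tail bound in which each error size uses its own best resolution (Theorem 3.6). Theorem 3.8 gives matching lower bounds. For well-specified classes with entropy linear in $m$, the rates are:

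| Result | MSCE |
|---|---|
| Upper bound (1) for PLCP | $\tilde O(n^{-1/4})$ |
| PLCP with any data-driven $m\le n$, worst case | $\Omega(n^{-2/5})$ |
| MPCP | $O(n^{-3/7})$ |
| Any threshold procedure, worst case | $\Omega(n^{-3/7})$ |

### 1.1 Related Work

**Bounds on the MSCE.** Plassier et al. (2025) also relate conditional coverage to excess pinball loss. Chen and Li (2026) point out the $n^{-1/4}$ rate in (1) and analyze a density-weighted loss. They assume that the score density at the quantile is bounded below. Bao et al. (2026) prove an MSCE oracle inequality with fast estimation terms. It requires a weight class that approximates differences of the conditional miscoverage functions. Ohn (2026) obtains minimax coverage rates for Hölder conditional densities. None of these conditions follows from the assumptions of (1), and we use none of them.

**Group-Conditional Methods.** Jung et al. (2023), Gibbs et al. (2025) and Duchi (2025) control coverage averaged over prescribed groups or weights. Such averages allow errors to cancel within a group, whereas the MSCE does not.

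**Quantization.** Kiyani et al. suggest quantization theory as a direction for further work. The order $m^{-2}$ is classical for squared error on the line. Graf, Luschgy and Pagès (2008, 2012) study the increments of the optimal error by adding and deleting code points, and use them to control optimal quantizers in stronger norms. Proposition 3.4 adapts their idea to covariate-dependent losses and nearly optimal soft partitions.

**Further Works.** MPCP is an instance of defensive forecasting (Vovk et al., 2005; see Perdomo and Recht, 2025, for quantiles). Its median step resembles probabilistic bisection (Horstein, 1963), and it mixes learning rates as in Koolen and van Erven (2015). Tests that depend on the forecast appear in Bastani et al. (2022) and, with online-to-batch conversion, in Okoroafor et al. (2025). Our lower bounds use a standard hypercube argument and a collision argument like that of Barber (2020). The contribution here is the multiresolution bound and the construction showing that it is sharp.

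## 2. Algorithm

**Preliminaries and Notations.** Put $\tau=1-\alpha\in(0,1)$ and $S_j=S(X_j,Y_j)$. Let $F_x$ be the distribution function of the score given $X=x$. Set $u_x(t)=F_x(t)-\tau$, and let $q(x)$ be its smallest zero. The pinball loss is $\ell_\alpha(t,s)=\max\{\alpha(t-s),\tau(s-t)\}$. Its conditional excess is the convex function
$$e_x(t)=\mathbb E[\ell_\alpha(t,S)-\ell_\alpha(q(x),S)\mid X=x]=\int_{q(x)}^t u_x(s)\,ds.$$

A soft partition is a map $h$ from $\mathcal X$ to the simplex $\Delta_m$. Define
$$\mathcal E(h,\boldsymbol q)=\mathbb E\sum_{i=1}^m h^i(X)e_X(q_i),\qquad Q_m=\min_{\boldsymbol q}\mathbb E\min_{i\le m}e_X(q_i),\qquad \lambda_m=\inf_{h\in\mathcal H_m,\,\boldsymbol q}\mathcal E(h,\boldsymbol q)-Q_m.$$
The vector $\boldsymbol q$ may be restricted to $[0,1]^m$, since clipping does not increase $e_x$.

Classes $\mathcal H_m$ are given for $m$ in a set $\mathcal M\subseteq\mathbb N$. Let $N_m<\infty$ be the size of a smallest $1/n$-net of $\mathcal H_m$ in the metric $\sup_x\|h(x)-h'(x)\|_1$. These are the quantities appearing in (1). The algorithm always adds the trivial one-cell class.

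For a possibly randomized threshold $\hat g$, we write $U=u_X(\hat g(X))$. Unless stated otherwise, expectations involving $U$ are over the test point and the randomization, given the sample. Thus we square before averaging over the randomization, which can only increase the MSCE.

**Algorithmic Principles.** A partition $h$ with thresholds $\boldsymbol z$ casts the vote $\sum_i h^i(x)\operatorname{sgn}(t-z_i)$ on whether a threshold $t$ is too high at $x$. We construct $\hat g$ so that no vote has much positive correlation with its coverage errors.

Averaging over $\boldsymbol z$ produces votes that abstain when $t$ is close to the partition's own threshold. A coarse partition can then rule out large errors without being charged for its small rounding errors.

**The Algorithm.** An expert is a tuple $\omega=(m,h,\boldsymbol z,k)$. The prior $\pi$, of total mass at most one, is defined as follows:

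- The resolution $m\in\mathcal M\cup\{1\}$ has mass $2^{-m}$.
- The partition $h$ is uniform on the net of $\mathcal H_m$.
- The vector $\boldsymbol z$ is uniform on $[-1,2]^m$.
- The index $k\in\{1,\dots,\lfloor\sqrt n\rfloor\}$ has mass $2^{-k}$.

Put $\eta_\omega=k/(2\sqrt n)\le 1/2$ and $f_\omega(x,t)=\sum_i h^i(x)\operatorname{sgn}(t-z_i)$.

> **Algorithm 1 (MPCP).** Set $W_0\equiv1$. For $j=1,\dots,n$:
>
> 1. For each $x$, let $g_j(x)$ be the solution $t$ of $\int\eta_\omega W_{j-1}(\omega)f_\omega(x,t)\,d\pi(\omega)=0$.
> 2. Set $D_j(\omega)=f_\omega(X_j,g_j(X_j))\,\big(\mathbf 1\{S_j\le g_j(X_j)\}-\tau\big)$.
> 3. Set $W_j(\omega)=W_{j-1}(\omega)\,(1+\eta_\omega D_j(\omega))$.
>
> Output $C(x)=\{y:S(x,y)\le g_J(x)\}$, with $J$ uniform on $\{1,\dots,n\}$.

The weights are positive. Hence the integral in step 1 is continuous and strictly increasing on $[-1,2]$, negative for $t\le-1$, and positive for $t\ge2$. It has a unique zero.

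**Remark 2.1.** For deterministic sets, use a median $\bar g(x)$ of $g_1(x),\dots,g_n(x)$. Since $u_x$ is monotone, at least half of the indices satisfy $|u_x(g_j(x))|\ge|u_x(\bar g(x))|$. Theorem 3.6 and Corollary 3.7 therefore hold for $\bar g$ with an extra factor of two.

## 3. Theoretical Results

We keep the three assumptions of Kiyani et al. Proofs are in Appendices B and C.

**Assumption 3.1.** The calibration points and the test point are i.i.d.

**Assumption 3.2.** The score takes values in $[0,1]$.

**Assumption 3.3.** $F_x$ is $L$-Lipschitz for almost every $x$.

These assumptions imply $L\ge1$ and
$$\frac{u_x(t)^2}{2L}\le e_x(t)\le\frac L2\,(t-q(x))^2.\tag{2}$$
To see (2), integrate $(|u_x(t)|-L|t-s|)_+\le|u_x(s)|\le L|s-q(x)|$ between $q(x)$ and $t$. The left inequality is the pointwise form of Proposition 3.5 of Kiyani et al.

### 3.1 Infinite data

Define the loss that remains when a threshold may move by $w$:
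$$e_x^w(c)=\min_{|s-c|\le w}e_x(s).$$
For a nearly optimal partition and fixed $w$, this residual has order $m^{-3}$.

**Proposition 3.4.** Under Assumptions 3.2 and 3.3, for every $h:\mathcal X\to\Delta_m$, $\boldsymbol q\in[0,1]^m$ and $w\in(0,1]$,
$$\mathbb E\sum_i h^i(X)e_X^w(q_i)\le\mathcal E(h,\boldsymbol q)-Q_m+\frac{2L}{wm^3}.$$

**Theorem 3.5.** Under the same assumptions,
$$2LQ_m\le\min\left\{\frac{L^2}{4m^2},\ 2L\sqrt{\frac{\operatorname{var}q(X)}m}\right\}.$$
The population version of PLCP, which minimizes $\mathcal E$ over all $h$ and $\boldsymbol q\in[0,1]^m$, satisfies
$$\mathrm{MSCE}\le2LQ_m,\qquad \Pr(|U|\ge r)\le\Big(\frac{3L}{rm}\Big)^3\quad\text{for all } r\in(0,1].$$

### 3.2 Finite data

For $r\in(0,1]$, set
$$\varepsilon_m(r)=8\sqrt{\frac{m\ln(12L/r)+\ln(N_m/\delta)}n},\qquad \Psi(r)=\inf_{m\in\mathcal M}\left\{\frac{4L\lambda_m}r+\frac{64L^3}{r^2m^3}+\varepsilon_m(r)\right\}.$$

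**Theorem 3.6 (Main theorem).** Under Assumptions 3.1–3.3, with probability at least $1-\delta$, MPCP satisfies both of the following.

(a) For every $m\in\mathcal M$,
$$\mathrm{MSCE}\le2L\lambda_m+2LQ_m+\varepsilon_m(1).$$

(b) For every $r\in(0,1]$, $\ \mathbb E\big[|U|\,\mathbf 1\{|U|\ge r\}\big]\le\Psi(r)$. Consequently,
$$\mathrm{MSCE}\le\int_0^1\Psi(r)\,dr.$$

By Theorem 3.5, for $n\ge2$ each term in (a) is at most the corresponding term in (1). Part (b) gains further because the infimum over $m$ is inside the integral.

**Corollary 3.7.** Suppose also that $\mathcal M$ contains the powers of two, and that $\ln N_m\le dm$ and $\lambda_m\le L^2/m^3$ for these $m$. With probability at least $1-\delta$,
$$\mathrm{MSCE}\le175\,\rho^{3/7},\qquad\text{where }\ \rho=\frac{L\,(d+\ln(12L/\delta))}n.$$

### 3.3 Lower bounds

A *procedure* maps the sample and the classes to a possibly randomized threshold function. Its output need not be a partition. In this subsection, probabilities and expectations include the sample. Put $a=\min\{\alpha,1-\alpha\}$.

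**Theorem 3.8.** There is $c>0$, depending only on $\alpha$, such that the following hold for every $L\ge4$. All distributions below satisfy Assumptions 3.1–3.3.

(a) Fix $n$, a set $\mathcal M$, integers $d_m\ge1$ and numbers $\bar\lambda_m\ge0$. There are classes with $\ln|\mathcal H_m|\le d_m$ with the following property. For every procedure, some distribution has $\lambda_m\le\bar\lambda_m$ for all $m\in\mathcal M$ and
$$\Pr\Big(|U|\ge\frac a{32}\Big)\ge c\min\left\{1,\ \inf_{m\in\mathcal M}\Big(L\bar\lambda_m+\frac{L^3}{m^3}+\sqrt{\frac{d_m}n}\Big)\right\}.$$

(b) If $\mathcal M=\{m\}$, the same statement holds with the conclusion
$$\mathbb E\,U^2\ge c\min\left\{1,\ L\bar\lambda_m+\frac{L^2}{m^2}+\sqrt{\frac{d_m}n}\right\}.$$

(c) Let $n$ be sufficiently large. Suppose $\hat m\le n$ is chosen from the sample and all the classes, and PLCP is then run with $\mathcal H_{\hat m}$. For every such rule there are classes with $\ln|\mathcal H_m|\le m$, and a distribution with $\lambda_m=0$ for all $m$, such that $\mathbb E\,U^2\ge c\,n^{-2/5}$.

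MPCP does not depend on $\delta$, so its bounds integrate to bounds in expectation. When $d_m\ge m\ln(12L)$, part (a) matches Theorem 3.6(b) at $r=a/32$, for any sequence of gaps. Part (b) then matches Theorem 3.6(a).

In particular, take $\mathcal M=\mathbb N$, $\bar\lambda_m=0$ and $d_m=dm$ for an integer $d\ge\ln(12L)$. Every $m$ satisfies $L^3/m^3+\sqrt{dm/n}\ge(Ld/n)^{3/7}$. In the worst case over such classes, the minimax MSCE therefore has order
$$\min\big\{1,\ (Ld/n)^{3/7}\big\},$$
with constants depending only on $\alpha$.

### 3.4 Fallback Coverage Guarantees

**Corollary 3.9.** On the event of Theorem 3.6, MPCP has the following properties.

(a) *Marginal validity.* For arbitrary classes,
$$|\Pr(Y\in C(X))-(1-\alpha)|\le8\sqrt{\ln(6/\delta)/n}.$$

(b) *Conditional validity.* In the setting of Corollary 3.7 with $\rho\le1$, every set $A$ with $\Pr(X\in A)\ge p$ satisfies
$$|\Pr(Y\in C(X)\mid X\in A)-(1-\alpha)|\le81\,p^{-7/9}\rho^{1/3}\sqrt{\ln(e/\rho)}.$$

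In that setting, both corresponding guarantees of Kiyani et al. have order $n^{-1/8}$ up to logarithms.

## Appendix A. Remarks

**Remark A.1.** The results are statistical. MPCP integrates over nets, and we make no claim about running time or empirical performance. The guarantee (1) likewise concerns a global minimizer, rather than the gradient iterations used to implement PLCP.

**Remark A.2.** Corollary 3.7 uses good classes at several resolutions, and this is necessary. By Theorem 3.8, the rate cannot beat $n^{-2/5}$ if only one class is supplied, or if the gaps may be of order $m^{-2}$.

**Remark A.3.** In Theorem 3.8(a) and (c), some conditional densities vanish near the quantile, as Assumption 3.3 permits. Faster rates under a density lower bound are not excluded. Squaring before averaging over the randomization is needed for any lower bound. Otherwise, a coin toss between $\varnothing$ and $\mathcal Y$ would have zero error.

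## Appendix B. Additional Lemmas

**Lemma B.1.** For every $m\ge1$, $\ Q_m-Q_{m+1}\le2L/(m+1)^3$.

*Proof.* Let $q_1\le\dots\le q_{m+1}$ in $[0,1]$ attain $Q_{m+1}$, and put $q_0=0$, $q_{m+2}=1$. By convexity, each $x$ has a best threshold $q_i$ with $q_{i-1}\le q(x)\le q_{i+1}$. Assign $x$ to such an index, and let $p_i$ be the mass assigned to $i$.

If $q_i$ is deleted, each of its points has its quantile within $l_i$ of a remaining threshold, where
$$l_1=q_2,\qquad l_{m+1}=1-q_m,\qquad l_i=(q_{i+1}-q_{i-1})/2\ \text{ otherwise}.$$
By (2), $Q_m-Q_{m+1}\le\frac L2\min_i p_il_i^2$. Moreover,
$$\sum_i l_i=1+\tfrac12(q_2-q_1)+\tfrac12(q_{m+1}-q_m)\le2.$$
Hölder's inequality gives $\sum_i(p_il_i^2)^{1/3}\le2^{2/3}$. Hence $\min_i p_il_i^2\le4/(m+1)^3$. ∎

**Lemma B.2.** For $w\ge0$ and $\beta>0$, let $\psi(y)=\operatorname{sgn}(y)\min\{(|y|-w)_+,\beta\}$. For all real $t,c$, writing $u=u_x(t)$,
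$$\psi(t-c)\,u+e_x^w(c)\ge|u|\min\left\{\beta,\ \Big(\frac{|u|}{2L}-2w\Big)_+\right\}.$$

*Proof.* The case $u=0$ is immediate and the two signs are symmetric, so let $u>0$. Put $y=t-c$. Convexity gives $e_x(s)\ge e_x(t)+u(s-t)$. Together with (2), this yields
$$e_x^w(c)\ge u\Big(\frac u{2L}-y-w\Big)_+.$$
There are three cases.

- If $y<-w$, then $\psi(y)\ge y+w$, so the left side is at least $u^2/(2L)$.
- If $-w\le y\le w+\beta$, then $\psi(y)=(y-w)_+$, so it is at least $u\,(u/(2L)-2w)_+$.
- If $y>w+\beta$, then $\psi(y)=\beta$, so it is at least $\beta u$. ∎

**Lemma B.3.** With probability at least $1-\delta$, the following holds simultaneously for all $m\in\mathcal M\cup\{1\}$, $h\in\mathcal H_m$, $\beta\in(0,1/2]$, and sets $I_1,\dots,I_m\subseteq[-1,2]$ of Lebesgue measure $2\beta$. If the $z_i$ are uniform on $I_i$, independently of each other and of $(X,J)$, then
$$\mathbb E\Big[U\sum_i h^i(X)\operatorname{sgn}(g_J(X)-z_i)\Big]\le8\sqrt{\Gamma/n},\qquad \Gamma=m\ln(3/\beta)+\ln(N_m/\delta).$$

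*Proof.* Step 1 of the algorithm gives $\int W_j\,d\pi=\int W_{j-1}\,d\pi$. Hence $\int W_n\,d\pi\le1$.

Let $\bar D_j(\omega)$ be the mean of $D_j(\omega)$ given the first $j-1$ observations. Since $g_j$ depends only on those observations,
$$A(\omega):=\frac1n\sum_j\bar D_j(\omega)=\mathbb E[U f_\omega(X,g_J(X))].$$
For $|y|\le1/2$ we have $(1+y)^{-1}\le1-y+2y^2$. Thus the conditional mean of $(1+\eta_\omega D_j)^{-1}$ is at most $\exp(-\eta_\omega\bar D_j+2\eta_\omega^2)$. Iterating shows that
$$Z(\omega)=\exp\big(n\eta_\omega A(\omega)-2n\eta_\omega^2\big)\big/W_n(\omega)$$
has expectation at most one over the sample.

By Markov's inequality, $\int Z\,d\pi\le1/\delta$ with probability at least $1-\delta$. On this event, Cauchy–Schwarz gives
$$\int\exp\big(n\eta_\omega A(\omega)/2-n\eta_\omega^2\big)\,d\pi=\int\sqrt{ZW_n}\,d\pi\le\delta^{-1/2}.\tag{3}$$

Take $k=\lceil2\sqrt\Gamma\rceil$ and note that $\Gamma\ge\ln6$. If $k>\sqrt n$, the claimed bound exceeds one and is trivial.

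Otherwise, let $h'$ be a net point within $1/n$ of $h$. Let $\nu$ fix $(m,h',k)$ and draw $\boldsymbol z$ uniformly from $\prod_i I_i$. Then, $\nu$-almost surely,
$$\ln(d\nu/d\pi)=m\ln(3/\beta)+\ln N_m+k\ln2.$$
Changing measure in (3) and applying Jensen's inequality gives, with $\eta=k/(2\sqrt n)$,
$$\int A\,d\nu\le2\eta+\frac{2\Gamma+2k\ln2}{n\eta}=\frac{k+4\Gamma/k+4\ln2}{\sqrt n}\le\frac{4\sqrt\Gamma+4}{\sqrt n}.$$
Replacing $h'$ by $h$ adds at most $1/n$. The claim follows because $5\le4\sqrt\Gamma$. ∎

For the lower bounds we take $S(x,y)=y$ and use *latent models*. In a latent model, each point has a visible label $V$ and a *type* $P=P(V,\sigma)$, where $\sigma$ is an independent uniform variable on $[0,1)$. A type is a law on $[0,1]$ with $L$-Lipschitz distribution function, and $S\sim P$. The covariate is $X=(V,\xi)$, where $\xi$ is independent uniform noise on $[0,1)$. The error $U$ is evaluated under the type of the test point.

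**Lemma B.4.** Fix a latent model, a procedure, a measurable $\varphi:[-1,1]\to[0,1]$, and $\iota>0$. There is a distribution $\mathcal D$ satisfying Assumptions 3.2 and 3.3 such that:

- $(V,\mathcal D_{S|X})$ has the law of $(V,P)$;
- $\mathbb E\varphi(U)$, averaged over the sample, is at least its latent value minus $\iota$.

*Proof.* For an integer $M$ and $\zeta\in[0,1)^M$, define $\mathcal D_\zeta$ by setting $\sigma=(M\xi+\zeta_{1+\lfloor M\xi\rfloor})\bmod1$. For each $\zeta$, this variable is uniform and independent of $V$. That proves the first property.

Now draw $\zeta$ uniformly. Except with probability at most $(n+1)^2/M$, the $n+1$ calibration and test points have different values of $\lfloor M\xi\rfloor$. Given any such covariates, their variables $\sigma$ are i.i.d. uniform, as in the latent model. So the average of $\mathbb E\varphi(U)$ over $\zeta$ is within $(n+1)^2/M$ of the latent value. Take $M$ large, and choose a $\zeta$ that attains at least the average. ∎

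It therefore suffices to prove lower bounds in latent models, at the cost of a constant factor. If all partitions depend only on $V$, then $Q_m$ and $\lambda_m$ can also be computed there.

## Appendix C. Proofs of Section 3

### Proof of Proposition 3.4

Let $s=\lfloor1/w\rfloor$ and $\mathcal G=\{w,2w,\dots,sw\}$. Let $\underline e(x)$ be the minimum of $e_x$ over $\mathcal G\cup\{q_1,\dots,q_m\}$. We claim that
$$e_x^w(q_i)\le e_x(q_i)-\underline e(x).$$

If $|q_i-q(x)|\le w$, the left side is zero and the right side is nonnegative. If $q_i>q(x)+w$, some $t\in\mathcal G$ lies in $[q(x),q(x)+w]$. Increments of a convex function are nondecreasing, so
$$e_x(q_i)-e_x(q_i-w)\ge e_x(q(x)+w)\ge e_x(t)\ge\underline e(x).$$
The case $q_i<q(x)-w$ is symmetric. This proves the claim.

Multiply by $h^i(x)$, sum over $i$, and take expectations. The result is at most $\mathcal E(h,\boldsymbol q)-Q_{m+s}$. Lemma B.1 gives $Q_m-Q_{m+s}\le2Ls/m^3\le2L/(wm^3)$. ∎

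### Proof of Theorem 3.5

The thresholds $(2i-1)/(2m)$ and (2) give $Q_m\le L/(8m^2)$.

For the variance bound, use the midpoints of $m$ equal subintervals of $[\mathbb Eq(X)-R,\ \mathbb Eq(X)+R]$. Since $e_x$ is $1$-Lipschitz and $(y-R)_+\le y^2/(4R)$,
$$Q_m\le\frac Rm+\frac{\operatorname{var}q(X)}{4R}.$$
Optimizing over $R$ gives $Q_m\le\sqrt{\operatorname{var}q(X)/m}$.

The MSCE bound follows from (2). For the tail, put $w=r/(3L)$. If $|u_x(c)|\ge r$, then $|u_x(s)|\ge2r/3$ whenever $|s-c|\le w$. Hence $e_x^w(c)\ge2r^2/(9L)$. Proposition 3.4 with $\mathcal E(h,\boldsymbol q)=Q_m$ gives
$$\frac{2r^2}{9L}\Pr(|U|\ge r)\le\frac{6L^2}{rm^3}.\qquad∎$$

### Proof of Theorem 3.6

Work on the event of Lemma B.3. Fix $h\in\mathcal H_m$, $\boldsymbol q\in[0,1]^m$, $\beta\in(0,1/2]$ and $w\in[0,1/2]$.

Take $I_i=\{z:w\le|z-q_i|\le w+\beta\}$. The average of $\operatorname{sgn}(t-z)$ over $I_i$ equals $\psi(t-q_i)/\beta$. Apply Lemma B.2 with $t=g_J(X)$ and $c=q_i$, multiply by $h^i(X)/\beta$, sum over $i$, and take expectations. Lemma B.3 then gives
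$$\mathbb E\left[|U|\min\left\{1,\frac1\beta\Big(\frac{|U|}{2L}-2w\Big)_+\right\}\right]\le\frac1\beta\,\mathbb E\sum_i h^i(X)e_X^w(q_i)+8\sqrt{\frac\Gamma n}.\tag{4}$$

For (a), take $w=0$ and $\beta=1/(2L)$. Since $|U|\le1$, the left side of (4) is $\mathbb EU^2$. The right side is at most $2L\mathcal E(h,\boldsymbol q)+\varepsilon_m(1)$. Take the infimum over $(h,\boldsymbol q)$.

For (b), take $w=r/(8L)$ and $\beta=r/(4L)$. The minimum in (4) equals one when $|U|\ge r$. By Proposition 3.4,
$$\mathbb E\big[|U|\mathbf 1\{|U|\ge r\}\big]\le\frac{4L}r\Big(\mathcal E(h,\boldsymbol q)-Q_m+\frac{16L^2}{rm^3}\Big)+\varepsilon_m(r).$$
Take the infimum over $(h,\boldsymbol q)$ and $m$. Finally, use $U^2=\int_0^1|U|\mathbf 1\{|U|\ge r\}\,dr$. ∎

### Proof of Corollary 3.7

We may assume $\rho\le1$. For $r\in(0,1]$, put $\kappa=r^{-4/7}\rho^{-1/7}\ge1$ and choose a power of two $m\in[L\kappa,2L\kappa)$.

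The first two terms in $\Psi(r)$ sum to at most $68/(r^2\kappa^3)$. Also, $\varepsilon_m(r)\le8\sqrt{2\kappa\rho\ln(e/r)}$. Hence
$$\Psi(r)\le80\,\rho^{3/7}r^{-2/7}\sqrt{\ln(e/r)}.\tag{5}$$
By Cauchy–Schwarz,
$$\int_0^1r^{-2/7}\sqrt{\ln(e/r)}\,dr\le\sqrt{\tfrac75\cdot\tfrac{84}{25}}<2.17.$$
Theorem 3.6(b) completes the proof. ∎

### Proof of Theorem 3.8

We hide $K$ bits in a subpopulation of mass $\epsilon/2$. The construction must ensure that neither the sample nor the coarse optimal partitions reveal them.

**Step 1: Score laws.** Define three continuous piecewise linear functions, constant beyond $\pm2$, by the following values.

| $y$ | $-2$ | $-3/2$ | $-1$ | $1$ | $3/2$ | $2$ |
|---|---|---|---|---|---|---|
| $v_*$ | $-\tau$ | $-\tau/2$ | $0$ | $0$ | $\alpha/2$ | $\alpha$ |
| $\phi_1$ | $0$ | $-1/2$ | $-1$ | $1$ | $1/2$ | $0$ |
| $\phi_2$ | $0$ | $-5/2$ | $1$ | $1$ | $-5/2$ | $0$ |

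Both $\phi_1$ and $\phi_2$ integrate to zero. Their Lipschitz constants are $1$ and $7$. Put $\gamma=a/16$ and
$$v_z=v_*+\gamma(\phi_1-z\phi_2),\qquad z\in[-1,1].$$

The functions $\tau+v_*$ and $\tau+v_z$ are $1$-Lipschitz distribution functions on $[-2,2]$, all with the same mean. Their densities are at least $a/2$ on $1<|y|<2$. On $[-1,1]$ we have $v_*=0$ and $v_z(y)=\gamma(y-z)$. Consequently, for every real $y$,
$$|v_z(y)|\ge\gamma\min\{|y-z|,1\}.\tag{6}$$

Put $R=2+3/a$, and fix $G=G(\alpha)$ with
$$a\big(a(G-R-2)-3\big)>R+2.\tag{7}$$
Use $B=1+\lfloor(L-4)/G\rfloor\ge L/(G+4)$ blocks, with centers $c_b=2+G(b-1)$. In block $b$, a point of type $z$ (or $*$) has $LS-c_b$ distributed according to $\tau+v_z$ (or $\tau+v_*$). Assumptions 3.2 and 3.3 hold.

**Step 2: The latent model.** Fix $\epsilon\in(0,1]$, $K=\lceil n\epsilon^2\rceil$ and $\theta\in\{0,1\}^K$. Draw the block $b$ uniformly. Then choose one of two options with equal probability.

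- Draw a type $z$ uniformly from $[-1,0]$, and reveal $V=(b,z)$.
- Draw $i\in\{1,\dots,K\}$ and $s\in\{0,1\}$ uniformly, and reveal $V=(b,i,s)$. The type is $\theta_i\oplus s$ with probability $\epsilon$, and $*$ otherwise.

Here $\oplus$ is addition modulo two. The joint law of block and type does not depend on $\theta$, so neither do the optimal thresholds.

**Step 3: Optimal partitions.**

**Lemma C.1.** There is $c_0=c_0(\alpha)\in(0,1)$ such that, for every $m$, there are partitions $h_{m,\theta}$ and $h_{m,\circ}$, depending only on $V$, with these properties:

- $h_{m,\theta}$ has gap zero under $\theta$.
- $h_{m,\circ}$ does not depend on $\theta$, and its gap is at most $\epsilon/L$ under every $\theta$.
- That gap is zero if $\epsilon\le c_0\min\{1,L^3/m^3\}$.

*Proof.* Throughout this proof, multiply scores, thresholds and losses, including $Q_m$, by $L$.

We first bound the value of one additional threshold. Let $m\ge2$ and $l=(1+m/B)^{-1}$. Given $m-1$ thresholds, some interval $[c_b-1,c_b]$ contains at most $m/B$ of them. It therefore contains an open interval of length $l$ with no threshold. Add the midpoint of that interval.

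The revealed types within $l/8$ of the midpoint have mass $l/(8B)$. Each gains at least $\frac\gamma2[(3l/8)^2-(l/8)^2]=\gamma l^2/16$. Thus
$$Q_{m-1}-Q_m\ge\frac{\gamma l^3}{128B}>0.\tag{8}$$

Now fix $m$ optimal thresholds, independently of $\theta$. By (8), they are distinct and each is the unique best threshold for a positive mass. Every type in block $b$ has excess loss $e$ satisfying
$$a(|t-c_b|-2)\le e(t)\le|t-c_b|+1.\tag{9}$$
Call $t$ *near* $b$ if $|t-c_b|\le R$. If some threshold lies in the window $[c_b-2,c_b+2]$, then (9) shows that all best thresholds for block $b$ are near $b$.

For $z\in\{0,1\}$, we now find a threshold $t_{b,z}$ that is best for both type $z$ and type $*$ in block $b$.

*Case 1: No threshold lies in the window.* Outside the window, the expected pinball loss depends on the type only through its mean. The means agree, so all types share a best threshold. Use it for both $t_{b,0}$ and $t_{b,1}$.

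*Case 2: One threshold lies in the window, and no other is near.* It is best for all types. Use it for both.

*Case 3: A threshold lies in the window, and at least two are near.* We claim that no threshold near $b$ is best for a type in another block.

Suppose one is best for a type to the right; the other side is symmetric. It must be the largest near threshold $t$. Let $b'>b$ be the first block containing such a type. By (9), that type has loss at least $a(G-R-2)$. So every threshold is at distance at least $a(G-R-2)-1$ from $c_{b'}$. By (9) and (7), every type in block $b'$ has loss greater than $R+2$.

Move $t$ to $c_{b'}$. Each type in block $b'$ gains more than $R+1$. Each type in block $b$ loses at most $R+1$, since another near threshold remains. Blocks left of $b$, and blocks strictly between $b$ and $b'$, did not use $t$. Blocks right of $b'$ prefer $c_{b'}$ to $t$. As the blocks have equal mass, this contradicts optimality and proves the claim.

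It follows that all near thresholds lie in $[c_b-1,c_b+1]$. Otherwise, moving one to the closest endpoint would strictly help every point that uses it. On this interval, type $*$ has zero loss and type $z$ has loss $\gamma(t-c_b-z)^2/2$.

Let $t_{b,z}$ be the threshold closest to $c_b+z$, breaking ties upward. Then $t_{b,1}$ is the largest near threshold. Type $1$ loses at most $2\gamma$ by using $t_{b,0}$.

Suppose $t_{b,0}\ne t_{b,1}$. Then every type $z\le0$ prefers $t_{b,0}$ to $t_{b,1}$. Deleting $t_{b,1}$ harms only type $1$ in this block, which has mass $\epsilon/(4B)$. Hence $Q_{m-1}-Q_m\le\gamma\epsilon/(2B)$, and (8) gives
$$\epsilon\ge\frac{l^3}{64}\ge\frac{\min\{1,L^3/m^3\}}{512(G+4)^3}.$$
With $c_0=1/(600(G+4)^3)$, the condition in the lemma therefore forces $t_{b,0}=t_{b,1}$. This completes Case 3.

Both partitions send each revealed type to a best threshold. For $V=(b,i,s)$, let $h_{m,\theta}$ use $t_{b,\theta_i\oplus s}$, and let $h_{m,\circ}$ use $t_{b,0}$. The first partition is optimal. The second loses at most $2\gamma$ on mass $\epsilon/4$, and loses nothing if $t_{b,0}=t_{b,1}$ in every block. Dividing by $L$ restores the original units. ∎

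**Step 4: The bits cannot be learned.** Draw $\theta$ uniformly. Given $V=(b,i,s)$, the variable $LS-c_b$ has distribution function
$$\tau+v_*+\epsilon\gamma(\phi_1-z\phi_2),\qquad z=\theta_i\oplus s.$$
Compare this with the reference model in which $z=0$ for all such labels. The densities differ by at most $7\epsilon\gamma$. They differ only on $1<|y|<2$, where the reference density is at least $a/2$. Bounding Kullback–Leibler divergence by $\chi^2$, one observation has divergence at most
$$\frac12\cdot\frac{2(7\epsilon\gamma)^2}{a/2}\le\frac{\epsilon^2}5.$$
Thus the mutual information between $\theta$ and the sample is at most $K/5$.

Allow the procedure to receive, in addition, any message of entropy at most $K/20$. The total information is then at most $K/4$. Since the bits are independent, the information about a uniformly chosen bit is at most $1/4$. By the inequalities of Fano and Pinsker, any guess of that bit errs with probability at least $1/2-\sqrt{1/8}>1/7$.

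At a test label $(b,i,s)$, a threshold $\hat t$ gives the guess $\mathbf 1\{L\hat t\ge c_b+1/2\}$ of $\theta_i\oplus s$. Independently of this guess, the test type differs from $*$ with probability $\epsilon$. If it does and the guess is wrong, (6) gives $|U|\ge\gamma/2=a/32$. Averaged over $\theta$,
$$\Pr(|U|\ge a/32)\ge\epsilon/14.\tag{10}$$

**Step 5: Part (a).** Let $\Lambda$ be the minimum displayed in (a), and put $\epsilon=c_0\Lambda/3$. For each $m$, at least one of the three summands is at least $\Lambda/3$.

- If $L\bar\lambda_m\ge\Lambda/3$ or $L^3/m^3\ge\Lambda/3$, take $\mathcal H_m=\{h_{m,\circ}\}$. Lemma C.1 gives $\lambda_m\le\bar\lambda_m$.
- Otherwise $n\epsilon^2\le d_m$, so $K\le d_m$. Take $\mathcal H_m=\{h_{m,\theta'}:\theta'\in\{0,1\}^K\}$, which has gap zero.

These classes do not depend on $\theta$. Now (10) and Lemma B.4 prove (a).

**Step 6: Part (b).** Part (a) supplies the terms $L\bar\lambda_m$ and $\sqrt{d_m/n}$. It remains to obtain $\min\{1,L^2/m^2\}$ with a singleton class of gap zero. We then use whichever construction gives the larger bound.

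Put $\mu=1/(24m)$ and $x_i=1/3+(8i-4)\mu$. The visible label $i\in\{1,\dots,m\}$ is uniform. The type is $z=x_i\pm\mu$, with a hidden uniform sign. On $[1/3,2/3]$, let $u_z(t)$ be $L(t-z)$ clipped to $[-a,a]$. Extend it linearly to $u_z(0)=-\tau$ and $u_z(1)=\alpha$. These extensions have slopes in $[0,3]$.

Optimal thresholds may be taken in $[1/3,2/3]$. There the excess loss is $\Phi(t-z)$ for an even convex function with $\Phi(0)=0$. Let $k_i$ count the thresholds at distance less than $4\mu$ from $x_i$, so that $\sum_i k_i\le m$. Any other threshold costs each type of label $i$ at least $\Phi(3\mu)\ge3\Phi(\mu)$.

The average loss of label $i$ is at least $(2-k_i)\Phi(\mu)$. This is clear unless $k_i=1$. In that case, either both types use one threshold and convexity applies, or one type pays at least $3\Phi(\mu)$. Averaging over $i$ gives $Q_m\ge\Phi(\mu)$.

The partition by label, with thresholds $x_i$, attains this value, so its gap is zero. Yet every threshold has $|U|\ge\min\{L\mu,a\}$ for at least one of the two signs. Lemma B.4 proves (b).

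**Step 7: Part (c).** Return to Step 2 with $\epsilon=n^{-2/5}$, so that $K=\lceil n^{1/5}\rceil$. For $m\ge K$, let $\mathcal H_m$ consist of all $h_{m,\theta'}$. For $m<K$, let it contain only $h_{m,\theta}$ for the true $\theta$. All gaps vanish and $\ln|\mathcal H_m|\le m$. Draw $\theta$ uniformly.

Suppose first that $\Pr(\hat m<K)\ge1/14$. On this event, PLCP uses fewer than $K$ thresholds. With probability at least $1/4$, the test point then has a revealed type whose rescaled quantile is at distance at least $1/(4K)$ from every rescaled threshold. By (6),
$$\mathbb EU^2\ge\frac1{56}\Big(\frac\gamma{4K}\Big)^2.$$

Otherwise, consider PLCP run with $\mathcal H_{\max\{\hat m,K\}}$. It depends on $\theta$ only through the sample and the message $\hat m$. For large $n$, this message has entropy at most $\ln n\le K/20$. By Step 4, the resulting guess errs with probability at least $1/7$. The original procedure differs from it with probability less than $1/14$, so its guess errs with probability at least $1/14$. Hence
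$$\mathbb EU^2\ge\frac\epsilon{28}\Big(\frac\gamma2\Big)^2.$$

Both bounds have order $n^{-2/5}$. Choose a $\theta$ attaining at least the average, and apply Lemma B.4. ∎

### Proof of Corollary 3.9

For $z\in[-1,0]$ we have $\operatorname{sgn}(t-z)u_x(t)\ge u_x(t)$, because $u_x(t)<0$ when $t\le0$. Likewise, $\operatorname{sgn}(t-z)u_x(t)\ge-u_x(t)$ for $z\in[1,2]$. Apply Lemma B.3 to these two intervals with $m=1$ and $\beta=1/2$. This bounds $|\mathbb EU|$ and proves (a).

For (b), Theorem 3.6 gives $|\mathbb E[U\mid X\in A]|\le r+\Psi(r)/p$ for every $r\in(0,1]$. Take $r=\rho^{1/3}p^{-7/9}$. If $r>1$, the claim is trivial. Otherwise it follows from (5) and $r\ge\rho$. ∎
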